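# Quantifying Epistemic Uncertainty Beyond Asymptotic Linearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The epistemic variance of a deep ensemble has a *data* component and a *procedural* component. Huang, Lam and Zhang obtain a confidence interval for their sum by batching. They assume that the data variance is inversely proportional to the sample size and that the procedural noise is Gaussian and independent of the data. We remove these assumptions. For any black-box learner whose seed-averaged prediction is asymptotically normal on overlapping subsamples, and which meets a moment and a continuity condition, we estimate the data variance to any prescribed accuracy. The estimator uses one dataset and a number of training runs that does not depend on its size. We determine the optimal number of runs up to a constant in the exponent. We then verify the conditions for finite-width deep networks trained by gradient descent, with input dimension up to a multiple of the sample size.

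## 1 Introduction

Knowing how much a prediction would change under a new dataset or a new random seed tells a practitioner whether to collect data or to train more networks. Huang, Lam and Zhang [1] formalized these two sources as data variability and procedural variability. Their batching theorem [1, Theorem 5.1] concerns an ensemble of $m'$ networks trained on $n$ points. One network is trained on each of $m'$ disjoint batches, and the sample variance $S^2$ of the predictions gives a $\chi^2$ confidence interval (CI) for the ensemble variance. The theorem has three limitations:

1. *Scaling:* The data variance at sample size $l$ must be $\sigma^2/l$. This comes from asymptotic linearity, and can fail when the dimension is comparable to $n$.
2. *Procedural noise:* It must be Gaussian and independent of the data, with constant bias.
3. *Resolution:* The interval concerns only the sum of the two components, and its relative width is fixed by $m'$. For $m'=5$ at level 95%, its endpoints differ by a factor of 23.

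In this work, we replace disjoint batches by *sliding* batches that each contain almost all of the data. The covariance of predictions from two such batches depends on their overlap. The data variance is the difference between the covariances at full overlap and at zero overlap. Zero overlap cannot be observed, but we show that the observable covariances can be estimated from a single dataset and then extrapolated.

Our contributions are as follows:

(1) We estimate both components, and give a CI of any prescribed relative width for the ensemble variance, without the assumptions in items 1 and 2 (Theorem 4.1).

(2) We prove that our number of training runs is optimal up to a constant in the exponent, even among adaptive procedures (Theorem 4.2).

(3) We give an influence function criterion for our hypotheses (Theorem 5.1). We verify it for non-convex, finite-width networks in high dimension, with no kernel approximation and no model for the labels (Theorem 5.2).

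**Related Work.** The follow-up [2] to [1] removes the independence assumption for infinitely wide, linearized networks in the root-$n$ regime. Optimal batching designs [3], the $V$-fold jackknife [4] and linearized estimators for networks [5] also rest on first-order approximations. In proportional dimension, the bootstrap, the jackknife and subsampling are known to be inconsistent [6, 7]. The remedies in [6, 8, 9] use a linear model. Unbiased variance estimation is available for U-statistics of order at most $n/2$ [10]. We know of no earlier consistent black-box estimator in the setting considered here.

Several ingredients are borrowed. The covariance formula is Hoeffding's [11, 12], and Houdré [13] expanded the variance in iterated jackknives. Overlapping batches appear in [14], and extrapolation of resampling estimates in [15]. We use polynomials as in approximate inclusion–exclusion [16], with the sharp degree bound of [17, 18]. The analytic function in our lower bound is of the kind used for population recovery [19]. Theorem 5.1 follows the idea of Chatterjee's second-order Poincaré inequalities [20, 21]. Gradient dynamics in proportional dimension are studied in [22] for designs with independent entries.

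## 2 Statistical Framework

Let $\mathcal D=(\xi_1,\dots,\xi_n)$ be i.i.d., with $\xi_i=(x_i,y_i)$, and let $\mathcal D_I$ be the subsample indexed by $I\subset[n]$. A learner maps a sample $S$ and an independent seed $\Gamma$ to a real prediction $h(\Gamma,S)$. We assume that $\bar h(S)=\mathbb E[h(\Gamma,S)\mid S]$ is symmetric in the points of $S$, which holds whenever the learner shuffles its data. The distribution and the learner may both change with $n$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

The data variance at size $N$, the procedural variance, and the variance of an ensemble of $m'$ networks are
$$V_N=\operatorname{Var}\bar h(\mathcal D_{[N]}),\qquad \tau^2=\mathbb E\operatorname{Var}(h(\Gamma,\mathcal D)\mid\mathcal D),\qquad \nu^2=V_n+\frac{\tau^2}{m'}.$$

**Definition 2.1.** A learner is *regular*, with scale $s=s_n>0$ and exponent $\beta\in(0,1]$, if the following hold uniformly over $n/2\le N\le n$.

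- **(R1) Moments.** $\|h(\Gamma,\mathcal D_{[N]})-\mathbb E[h(\Gamma,\mathcal D_{[N]})\mid\Gamma]\|_4\le s$.
- **(R2) Continuity.** $|V_N-V_n|\le s^2\{(1-N/n)^\beta+o(1)\}$.
- **(R3) Normality.** For any sequences of sets $I_1,\dots,I_4\subset[n]$ of size $N$, every subsequential limit law of $\big((\bar h(\mathcal D_{I_l})-\mathbb E\bar h(\mathcal D_{I_l}))/s\big)_{l\le4}$ is Gaussian, possibly degenerate.

The scale $s$ measures how much a network with a frozen seed moves with the data. It satisfies $V_N\le s^2$ and can be much smaller than $\tau$. No convergence rate or covariance structure is prescribed, and (R3) says nothing about the procedural noise.

The normality assumed in [1] is derived there from the delta method. Suppose accordingly that
$$\bar h(\mathcal D_{[N]})-\mathbb E\bar h(\mathcal D_{[N]})=\frac1N\sum_{i\le N}IF(\xi_i)+o_{L^2}(n^{-1/2})$$
for a fixed square-integrable influence function $IF$. Then (R2) and (R3) hold with $\beta=1$ for every $s\ge Cn^{-1/2}$. So this setting is a special case, subject to the fourth-moment bound (R1).

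## 3 Challenges in High Dimension

Disjoint batching measures the learner at sample size $n/m'$, where it may behave very differently.

**Proposition 3.1.** *Let $d=n$ and $x\sim\mathcal N(0,I_d)$, and let $y$ be an independent random sign. Fit a linear model by two unit gradient steps from zero on the average of $\frac12(\theta^\top x_i-y_i)^2$, and predict at a unit vector $x_0$. Then $\tau=0$, $nV_n\to1$, and the batching statistic of [1] satisfies*
$$\frac{S^2/m'}{V_n}\Rightarrow(1-m'+m'^2)\,\frac{\chi^2_{m'-1}}{m'-1}.$$
*For $m'=5$, the nominal 95% interval has limiting coverage below 3%.*

This example is covered by Theorem 5.2(a) below.

Some condition like (R3) is unavoidable. Take $\xi_i\sim\mathcal N(\mu,1)$ and $h(S)=\sin(\sqrt n\cdot\operatorname{mean}(S))$, which satisfies (R1) and (R2) with constant $s$. The values $\mu=0$ and $\mu=\pi/(2\sqrt n)$ give two different constant variances. The total variation distance between the two laws of $\mathcal D$ is a constant below one, so no estimator is consistent for both.

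## 4 Sliding Batching

### 4.1 Estimating the Epistemic Variance

Fix an accuracy $\varepsilon\in(0,1/2]$ and a fraction $\eta\in(0,1/4]$. With the absolute constant $C_0$ of Fact A.2, put
$$L=\lceil 2C_0^2\eta^{-1}\log(4/\varepsilon)\rceil,\qquad B=\lceil L/\eta\rceil .$$
That fact provides a polynomial $p$ of degree at most $L$ with $p(B)=1$ and $|p(x)|\le\varepsilon/4$ for $x=0,\dots,B-1$. Define $w_0,\dots,w_L$ by
$$p(x)=\sum_{j=0}^Lw_j\binom xj\Big/\binom Bj.\tag{1}$$

One repetition of the procedure has three steps.

1. Permute the data at random and cut out $B+L$ blocks of $\lfloor n/(B+L)\rfloor$ points. For $0\le j\le L$, let $S_j$ consist of blocks $j+1,\dots,j+B$. Write $N$ for the common size of these batches.
2. Draw independent seeds $\Gamma,\Gamma'$ and compute
$$Z_j=\tfrac12\big(h(\Gamma,S_0)-h(\Gamma,S_j)\big)\big(h(\Gamma',S_0)-h(\Gamma',S_j)\big).$$
3. Record $\sum_{j=1}^Lw_jZ_j$ and $\frac12(h(\Gamma,\mathcal D)-h(\Gamma',\mathcal D))^2$.

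Let $\hat V$ and $\hat\tau^2$ be the averages of the two records over $R$ repetitions, and put $\hat\nu^2=\hat V+\hat\tau^2/m'$. The total cost is $2R(L+2)$ training runs.

**Theorem 4.1.** *Take $R=\lceil16\cdot66^{2L}\varepsilon^{-2}\rceil$.*

*(a) Under (R1) and (R3), $\limsup_n\mathbb E|\hat V-V_N|/s^2\le3\varepsilon/4$. The number of runs is at most $\varepsilon^{-C/\eta}$, with $C$ absolute.*

*(b) If the learner is regular and $\eta=(\varepsilon/4)^{1/\beta}$, then*
$$\limsup_{n\to\infty}\ \mathbb E|\hat V-V_n|/s^2\le\varepsilon .$$
*The number of runs is at most $\exp\{C_\beta\,\varepsilon^{-1/\beta}\log(1/\varepsilon)\}$.*

*(c) In the setting of (b), suppose also that, for a constant $\Lambda$ and $h=h(\Gamma,\mathcal D)$,*
$$s^2\le\Lambda\nu^2,\qquad\|h-\bar h(\mathcal D)\|_4^2\le\Lambda\tau^2,\qquad\mathbb E|\operatorname{Var}(h\mid\mathcal D)-\tau^2|\le o(1)\,\tau^2.$$
*If $r=2\Lambda\varepsilon/\alpha<1$, then*
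$$\Big[\frac{\hat\nu^2}{1+r},\ \frac{\hat\nu^2}{1-r}\Big]$$
*contains $\nu^2$ with asymptotic probability at least $1-\alpha$. The ensemble size $m'$ is arbitrary and may depend on $n$.*

Part (b) recovers the data variance on its own scale, even when the procedural variance is much larger.

The last condition in (c) holds if the procedural noise is independent of the data. It also holds under arbitrary dependence if $s=o(\tau)$. Indeed, by (R1), $\operatorname{Var}(h\mid\mathcal D)^{1/2}$ is within $s$ in $L^2$ of the constant $\operatorname{Var}(\mathbb E[h\mid\Gamma])^{1/2}$.

### 4.2 Optimality of the Number of Runs

A *retraining procedure* may inspect the data, train on subsets of it chosen adaptively and at random, and observe the resulting predictions. It has no other access to the learner.

**Theorem 4.2.** *For each $\beta\in(0,1]$ there are $c_\beta,\varepsilon_\beta>0$ with the following property. Let $\varepsilon<\varepsilon_\beta$, and let $\tilde V$ be the output of a retraining procedure that uses at most*
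$$\exp\{c_\beta\,\varepsilon^{-1/\beta}\log(1/\varepsilon)\}$$
*runs. Then some regular learner with exponent $\beta$, scale $s=2$ and no procedural noise has $\liminf_n\mathbb E|\tilde V-V_n|/s^2\ge2\varepsilon$.*

Thus the logarithm of the optimal number of runs is $\Theta(\varepsilon^{-1/\beta}\log(1/\varepsilon))$.

## 5 Regularity via Influence Functions

### 5.1 An Operator Norm Criterion

Suppose that the learner accepts sample weights $\omega\in[0,1]^n$. We require that its output $h(\omega)$ is twice continuously differentiable in $\omega$, does not depend on $\xi_i$ when $\omega_i=0$, and equals $h(\Gamma,\mathcal D_I)$ at $\omega=\mathbf 1_I$. Write $\partial_i=\partial/\partial\omega_i$ and $\partial_a=\sum_ia_i\partial_i$.

**Theorem 5.1.** *Suppose that there is a sequence $\delta=\delta_n\to0$ such that, for all deterministic $\omega$, all $i$, and all deterministic $a\in\mathbb R^n$ with $a_i=0$,*
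$$\|\partial_ih(\omega)\|_4\le\frac s{\sqrt n},\qquad\|\partial_a\partial_ih(\omega)\|_2\le\frac{s\|a\|}n,\qquad\big\|\,\|\nabla^2h(\omega)\|_{\rm op}\big\|_4\le\delta s.\tag{2}$$
*Then the learner is regular with scale $Cs$ and exponent $1/2$, where $C$ is absolute.*

First-order methods rely on the Hessian being negligible in Frobenius norm. Condition (2) allows its Frobenius norm to be of order $s$, so interactions between training points may carry a constant fraction of the variance.

### 5.2 Finite-Width Deep Networks

Consider a fully connected network $g(Wx,c)$ with fixed depth and fixed hidden widths. Here $W\in\mathbb R^{k\times d}$ is the first weight matrix and $c$ collects all other parameters. The activation is smooth and bounded, with bounded derivatives up to order four; $\tanh$ is an example. All parameters are trained by a fixed number $T$ of gradient steps, of fixed size $\gamma$, on
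$$\frac1{2n}\sum_i\omega_i\big(g(Wx_i,c)-y_i\big)^2.$$
Runs on subsamples keep the factor $1/n$. The seed is the initialization. Its law is arbitrary, provided that $c$ is bounded and every moment of $\|W\|_F$ is bounded in $n$.

Call a law on $\mathbb R^d$ *sub-Gaussian* if $\|e^\top x\|_q\le C\sqrt q$ for all unit vectors $e$ and all $q\ge1$. Its coordinates may be dependent.

**Theorem 5.2.** *Let $d\le Cn$, let the inputs be sub-Gaussian, and let the labels be bounded, with arbitrary dependence on the inputs. Let $\pi_0$ be a sub-Gaussian test distribution.*

*(a) The prediction $h=\int g(Wx,c)\,\pi_0(dx)$ is regular with scale $s=O(n^{-1/2})$ and exponent $1/2$. This includes the prediction at any test point of bounded norm. The same holds for the linear model $g(Wx)=Wx$.*

*(b) Regard the trained network as an element of $L^2(\pi_0)$, so that $V_n$ and $\tau^2$ are the pointwise variances averaged over $\pi_0$. Run sliding batching with inner products in place of products, with $\eta=\varepsilon\le1/4$ and $R=\lceil\varepsilon^{-2}\rceil$. This takes $O(\varepsilon^{-3}\log(1/\varepsilon))$ runs, and for $n\ge B+L$,*
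$$\mathbb E|\hat V-V_n|+\mathbb E|\hat\tau^2-\tau^2|\le C'\big(\varepsilon+66^Ln^{-1/2}\big).$$
*The constant $C'$ does not depend on $n$, $d$ or $\varepsilon$.*

Part (a) covers the mean feature vector, which is the test point in the real-data experiments of [1]. Part (b) is meant for $d\asymp n$ and typical test points of norm about $\sqrt d$, where both variances can be of order one.

## 6 Summary and Choice of Method

a) If the learner is known to satisfy the hypotheses of [1], disjoint batching remains much cheaper. Its interval is asymptotically exact, whereas ours is conservative.

b) If only regularity is known, sliding batching applies. Its cost is large, but Theorem 4.2 shows that no retraining procedure avoids it. The cost is polynomial in $1/\varepsilon$ when the target is $V_N$ and $\eta$ is fixed.

c) For the test-averaged variances of the networks in Section 5.2, polynomially many runs suffice at the full sample size.

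## 7 Concluding Remarks

Asymptotic linearity is not needed to estimate epistemic variance by retraining. Our results are theoretical, and the constants are far from practical. The lower bound concerns the whole class of regular learners, so particular networks may need fewer runs. Growing widths, growing training times and non-smooth activations remain open.

# Appendices

Appendix A lists the known results that we use. Appendix B contains the proofs.

## A Background Results

**Fact A.1** ([11, 12]). If $Y$ is a function of independent variables and $Y_i$ does not depend on the $i$th one, then $\operatorname{Var}Y\le\sum_i\mathbb E(Y-Y_i)^2$ (Efron–Stein).

Let $F,F'$ be symmetric, square-integrable functions of $B$ i.i.d. variables, with values in a Hilbert space. Let $v_k$ be the expected inner product of their Hoeffding components of order $k$. If $F$ and $F'$ are evaluated on samples sharing exactly $t$ variables, their covariance is
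$$\sum_{k=1}^Bv_k\binom tk\Big/\binom Bk.\tag{3}$$
We have $\sum_k|v_k|\le(\operatorname{Var}F\operatorname{Var}F')^{1/2}$, and $v_k\ge0$ if $F=F'$.

**Fact A.2** ([17]; see [18] for an explicit construction). There is an absolute $C_0\ge1$ such that, for all $B\ge1$ and $0<\epsilon\le1/3$, some real polynomial $p$ of degree at most $C_0\sqrt{B\log(1/\epsilon)}$ has $p(B)=1$ and $|p(x)|\le\epsilon$ for $x=0,\dots,B-1$. This is the symmetrized form of the approximate degree bound for AND.

**Fact A.3** ([23, Theorem 5.39 and Remark 5.40]). If $X\in\mathbb R^{n\times d}$ has i.i.d. sub-Gaussian rows and $d\le Cn$, then every moment of $\|X\|_{\rm op}/\sqrt n$ is bounded in $n$.

## B Proofs

### Proof of Proposition 3.1

On $l$ points with sample second-moment matrix $\hat\Sigma$, the prediction is $x_0^\top(2I-\hat\Sigma)\,l^{-1}\sum_ix_iy_i$. It has mean zero. By rotation invariance, its variance is
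$$(ld)^{-1}\,\mathbb E\operatorname{tr}(4\hat\Sigma-4\hat\Sigma^2+\hat\Sigma^3).$$
If $d/l\to c$, the first three Marchenko–Pastur moments are $1$, $1+c$ and $1+3c+c^2$. The variance is therefore $(1-c+c^2+o(1))/l$.

Take $c=1$ for the full sample and $c=m'$ for a batch. The batch predictions are independent, and they are asymptotically normal by Theorem 5.2(a), applied with $l$ in place of $n$. This gives the limit law. For $m'=5$, coverage requires $21\chi^2_4\le11.15$, which has probability below $0.03$. ∎

### Proof of Theorem 4.1

*Step 1: the coefficients.* Let $q=\lfloor B/L\rfloor\ge B/(2L)$. We have $|p|\le1$ at $0,q,\dots,Lq$. For complex $|x|\le2B$, Lagrange interpolation gives
$$|p(x)|\le\sum_{i=0}^L\frac{(3B)^L}{q^L\,i!\,(L-i)!}\le\frac{(12L)^L}{L!}\le(12e)^L.$$
By Cauchy's estimate, $|p^{(j)}|\le j!B^{-j}(12e)^L$ on $[0,B]$.

Newton's formula gives $w_j=\binom Bj\Delta^jp(0)$, where the forward difference $\Delta^jp(0)$ is a value of $p^{(j)}$ on $[0,j]$. Hence $|w_j|\le(12e)^L$ and
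$$\sum_{j=1}^L|w_j|\le66^L.\tag{4}$$

*Step 2: the bias.* Averaging $Z_j$ over the seeds gives $\frac12(\bar h(S_0)-\bar h(S_j))^2$. Apply (3) to $\bar h$ as a function of $B$ blocks, and use $\binom{B-j}k/\binom Bk=\binom{B-k}j/\binom Bj$. This gives
$$\mathbb EZ_j=\sum_{k=1}^Bv_k\Big(1-\binom{B-k}j\Big/\binom Bj\Big),\qquad v_k\ge0,\quad\sum_kv_k=V_N.$$
Since $Z_0=0$ and $\sum_{j=0}^Lw_j=p(B)=1$, equation (1) yields
$$\mathbb E\hat V=\sum_kv_k\big(1-p(B-k)\big),\qquad|\mathbb E\hat V-V_N|\le\varepsilon V_N/4.\tag{5}$$

*Step 3: one dataset suffices.* We show that, for each $j$,
$$\mathbb E\big|\mathbb E[Z_j\mid\mathcal D]-\mathbb EZ_j\big|=o(s^2).\tag{6}$$
Let $G=(\bar h(S_0)-\bar h(S_j))/s$, and define $G'$ in the same way from an independent permutation of the same data. Given the permutations, both have mean zero. By (R1), both have fourth moment at most $16$.

Let $c(t)$ be the covariance of $\bar h$ on two samples of size $N$ sharing $t$ points. Apply (3) with single points as variables. It shows that $c$ is nondecreasing and convex, with $0\le c\le s^2$. Therefore
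$$0\le c(t+1)-c(t)\le s^2/(N-t).$$
Given the permutations,
$$s^2\operatorname{Cov}(G,G')=c(t_{00})-c(t_{0j})-c(t_{j0})+c(t_{jj}),$$
where the $t$'s are the overlaps between the batches of the two permutations. Each overlap is hypergeometric, with mean $N^2/n$ and variance at most $n$. Also $N-N^2/n\ge NL/(B+L)$, which is of order $n$. So, with probability tending to one, all four overlaps are within $n^{2/3}$ of their mean, and then $\operatorname{Cov}(G,G')=O(n^{-1/3})$.

Along any sequence of such pairs of permutations, every limit of $(G,G')$ is Gaussian by (R3). Its coordinates are uncorrelated by the moment bound, and hence independent.

Put $\varphi(x)=\min(x^2,K)$. It follows that the conditional covariance of $\varphi(G)$ and $\varphi(G')$ tends to zero, uniformly over such pairs. The law of $G$ does not depend on the permutation, so
$$\operatorname{Var}\mathbb E[\varphi(G)\mid\mathcal D]=\mathbb E\operatorname{Cov}\big(\varphi(G),\varphi(G')\mid\text{permutations}\big)\to0.$$
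Finally, $\mathbb E|G^2-\varphi(G)|\le16/K$. Letting $K\to\infty$ proves (6).

*Step 4: conclusion.* By (R1), $\|Z_j\|_2\le2s^2$. The repetitions are i.i.d. given $\mathcal D$, so (4) gives
$$\|\hat V-\mathbb E[\hat V\mid\mathcal D]\|_2\le2\cdot66^Ls^2/\sqrt R\le\varepsilon s^2/2.$$
Together with (5) and (6), this proves the error bound in (a). The number of runs is $e^{O(L)}$, and $L=O(\eta^{-1}\log(1/\varepsilon))$.

For (b), note that $1-N/n\to L/(B+L)\le\eta$. So (R2) adds at most $(\varepsilon/4+o(1))s^2$ to the error.

For (c), each record averaged in $\hat\tau^2$ has conditional mean $\operatorname{Var}(h\mid\mathcal D)$ and $L^2$ norm at most $2\Lambda\tau^2$. Hence $\mathbb E|\hat\tau^2-\tau^2|\le(\Lambda\varepsilon/2+o(1))\tau^2$. It follows that
$$\limsup_n\mathbb E|\hat\nu^2/\nu^2-1|\le3\Lambda\varepsilon/2,$$
and Markov's inequality gives the coverage. ∎

### Proof of Theorem 4.2

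We construct two random learners whose variances differ, but whose covariances nearly agree at all observable overlaps.

*Step 1: an analytic function.* For $\ell\ge1$ and $|\rho|<1$, let
$$f(\rho)=\frac{(1-\rho)^2}{8\ell}\exp\Big(-\ell\,\frac{1+\rho}{1-\rho}\Big)=\sum_{k\ge0}f_k\rho^k.$$
The exponential has modulus at most one, so $|f'|\le(4+2\ell)/(8\ell)\le3/4$. Parseval and Cauchy–Schwarz give
$$\sum_{k\ge1}|f_k|\le\frac34\cdot\frac\pi{\sqrt6}<1.$$
Also $\sum_{k\ge0}f_k=f(1-)=0$.

Choose $\ell$ so that $f_0=e^{-\ell}/(8\ell)=24\varepsilon$, and put $\eta=f_0^{1/\beta}$. For small $\varepsilon$, we have $\ell\ge\frac12\log(1/\varepsilon)$ and
$$|f(\rho)|\le e^{-\ell/(2\eta)}\qquad(1-2\eta\le\rho\le1).\tag{7}$$
Let $f_k^\pm$ be the positive and negative parts of $f_k$, and put $A^\pm=\sum_{k\ge1}f_k^\pm\le1$. Then $A^--A^+=f_0$.

*Step 2: the learners.* Let the data be uniform on a large finite alphabet. Attach independent standard Gaussians $g(E),g'(E)$ to every set $E$ of symbols. Put $b(N)=(1-(1-N/n)/\eta)_+$. For a sample whose set of symbols is $S$, with $|S|=N$, define
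$$h^\pm(S)=\sqrt{b(N)}\sum_{k=0}^N\sqrt{f_k^\pm}\binom Nk^{-1/2}\sum_{E\subset S,\,|E|=k}g(E)+\sqrt{2-b(N)A^+}\;g'(S).$$
Each realization of $(g,g')$ gives a deterministic learner. The term $k=0$ affects only its mean, apart from ties, whose probability vanishes as the alphabet grows.

Omit that term and consider the vector of predictions on all nonempty $\mathcal D_I$. Fix $n$ and let the alphabet grow. Two independent datasets then consist of $2n$ distinct symbols with probability tending to one. In that case their two vectors are independent and identically Gaussian under the law of $(g,g')$.

By a second-moment calculation, the data average of any continuous function of the vector with polynomial growth therefore converges in probability to its Gaussian expectation. Take the alphabet to grow fast enough with $n$. Outside a set of $(g,g')$ of probability $o(1)$, condition (R3) then holds, and
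$$V_N^+=2+o(1),\qquad V_N^-=2+b(N)f_0+o(1)$$
uniformly over $N\ge n/2$.

The centered fourth moments are $3(V_N^\pm)^2+o(1)$, so (R1) holds with $s=2$. With $x=1-N/n$, condition (R2) follows from
$$f_0(1-b(N))=f_0\min(1,x/\eta)\le f_0(x/\eta)^\beta=x^\beta.$$

*Step 3: indistinguishability.* Condition on data without ties and on the procedure's own randomness. Under the law of $(g,g')$, the predictions form a centered Gaussian process indexed by subsets.

Consider two subsets of sizes $N,N'$ with overlap $t$. The covariances under the two hypotheses agree unless $N,N'>(1-\eta)n$. In that case they differ by
$$\sqrt{b(N)b(N')}\sum_kf_k\frac{\binom tk}{\sqrt{\binom Nk\binom{N'}k}}=\sqrt{b(N)b(N')}\,f\Big(\frac t{\sqrt{NN'}}\Big)+o(1).$$
The error is uniform, because the ratios lie in $[0,1]$ and $\sum_k|f_k|<\infty$. Since $t\ge N+N'-n\ge(1-2\eta)n$, bound (7) applies. For large $n$, all covariances thus differ by at most $\Delta=2e^{-\ell/(2\eta)}$.

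We may assume that the procedure makes exactly $m$ distinct queries. The density of the answer vector $y$ is the Gaussian density with covariance matrix $K^\pm$, evaluated at the queries that $y$ determines. The terms $g'$ ensure $K^\pm\succeq I$. Also $\|K^+-K^-\|_{\rm op}\le m\Delta$ and $\|K^\pm\|_{\rm op}\le3m$. The log-likelihood ratio is therefore at most $\frac12m\Delta(m+\|y\|^2)$.

Under the hypothesis $+$, the quantity $y^\top(K^+)^{-1}y$ is a sum of $m$ squared standardized innovations, so it has mean $m$. Hence $\mathbb E\|y\|^2\le3m^2$, and the Kullback–Leibler divergence is at most $2m^3\Delta$.

If $m\le e^{\ell/(8\eta)}$ and $\varepsilon$ is small, Pinsker's inequality bounds the total variation distance by $1/4$. Then
$$\mathbb E^+\min(|\tilde V-2|,f_0)+\mathbb E^-\min(|\tilde V-2-f_0|,f_0)\ge3f_0/4.$$
These losses are bounded, so we may discard the exceptional realizations from Step 2. For every large $n$, some remaining learner has $\mathbb E|\tilde V-V_n|\ge f_0/3=2\varepsilon s^2$. Finally, $\ell/(8\eta)\ge c_\beta\varepsilon^{-1/\beta}\log(1/\varepsilon)$. ∎

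### Proof of Theorem 5.1

Take $s=1$. By Jensen's inequality and Fubini's theorem, (2) also holds for $\bar h$, with derivatives averaged over the seed.

Let $\mathbf 1^{i\to t}$ be the all-ones vector with its $i$th entry replaced by $t$. For a function $G$ satisfying (2), the leave-one-out difference is
$$D_iG=G(\mathbf 1)-G(\mathbf 1^{i\to0})=\int_0^1\partial_iG(\mathbf 1^{i\to t})\,dt,\qquad\|D_iG\|_4\le n^{-1/2}.$$
Each $D_iG$ involves different weight vectors, so the operator norm bound does not apply to these differences directly. The next lemma uses random weights to bring them to a common weight vector.

**Lemma B.1.** *Let $G$ be a seed-free function of the weights and data that satisfies (2) with $s=1$ and ignores points of weight zero. Let $\mathcal D'$ agree with $\mathcal D$ on a fixed set of indices and be an independent copy elsewhere. For constants $|\sigma_i|\le1$, put*
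$$Q=\sum_i\sigma_iD_iG(\mathcal D)\,D_iG(\mathcal D').$$
*Then, for every $\kappa\in(0,1/4]$,*
$$\mathbb E|Q-\mathbb EQ|\le C\big(\sqrt\kappa+\kappa^{-3}(\delta+n^{-1/2})\big).$$

*Proof.* Let all $\omega_i,\omega_i'$ be independent. Each equals $1$ with probability $1-2\kappa$, equals $0$ with probability $\kappa$, and is otherwise uniform on $(0,1)$. Let $\chi_i$ indicate that both $\omega_i$ and $\omega_i'$ lie in $(0,1)$. Write $g_i,g_i'$ for $\partial_iG$ on $\mathcal D,\mathcal D'$, and set
$$Q_1=\kappa^{-2}\sum_i\sigma_i\chi_i\,g_i(\mathbf 1^{i\to\omega_i})\,g_i'(\mathbf 1^{i\to\omega_i'}),\qquad Q_2=\kappa^{-2}\sum_i\sigma_i\chi_i\,g_i(\omega)\,g_i'(\omega').$$

Given the data, $Q_1$ is a sum of independent terms with total mean $Q$. Thus $\mathbb E(Q_1-Q)^2\le1/(\kappa^2n)$.

Given the weights, the second bound in (2) gives
$$\|g_i(\omega)-g_i(\mathbf 1^{i\to\omega_i})\|_2\le\frac1n\Big(\sum_{j\ne i}(1-\omega_j)^2\Big)^{1/2}.$$
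The right side is independent of $\chi_i$ and has mean at most $\sqrt{2\kappa/n}$. Hence $\mathbb E|Q_2-Q_1|\le2\sqrt{2\kappa}$.

It remains to bound $\operatorname{Var}Q_2$. We apply Efron–Stein to the variables $(\xi_j,\xi_j',\omega_j,\omega_j')$. The $j$th summand of $Q_2$ has second moment at most $\kappa^{-2}n^{-2}$. Let $Y_j(\omega_j,\omega_j')$ be the sum of the other summands. Then $Y_j(0,0)$ does not depend on the $j$th variable.

Move first $\omega_j$ and then $\omega_j'$ to zero. The law of each weight dominates $\kappa$ times Lebesgue measure on $(0,1)$ and has mass $\kappa$ at zero. Cauchy–Schwarz along the two segments therefore gives
$$\mathbb E\big(Y_j(\omega_j,\omega_j')-Y_j(0,0)\big)^2\le\frac2\kappa\,\mathbb E\Big(\frac{\partial Y_j}{\partial\omega_j}\Big)^2+\frac2{\kappa^2}\,\mathbb E\Big(\frac{\partial Y_j}{\partial\omega_j'}\Big)^2,$$
where both derivatives are evaluated at the random weights $(\omega,\omega')$.

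The vector $(\partial Y_j/\partial\omega_j)_j$ equals $\kappa^{-2}H(\sigma_i\chi_ig_i')_i$, where $H$ is $\nabla^2G(\omega)$ with its diagonal removed. We have $\|H\|_{\rm op}\le2\|\nabla^2G\|_{\rm op}$ and $\mathbb E\|g'\|^4\le1$. So this vector has expected squared norm at most $4\kappa^{-4}\delta^2$. The same holds for the primed derivatives. Thus $\operatorname{Var}Q_2\le C\kappa^{-6}(\delta^2+1/n)$, and the lemma follows. ∎

We now verify the three conditions.

*(R1).* Given $\Gamma$, reveal the data points one at a time. Each martingale difference of $h(\mathbf 1_{[N]})$ has $L^4$ norm at most twice that of the corresponding leave-one-out difference, hence at most $2n^{-1/2}$. Burkholder's inequality gives (R1).

*(R2).* Consider $\bar h(\mathbf 1)-\bar h(\mathbf 1_{[N]})$. By (2), its leave-one-out difference has $L^2$ norm at most $n^{-1/2}$ for $i>N$, and at most $\sqrt{n-N}/n$ for $i\le N$. By Efron–Stein, its variance is at most $2(1-N/n)$, and also $V_N,V_n\le1$. Hence $|V_N-V_n|\le2\sqrt2\,(1-N/n)^{1/2}$.

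*(R3).* By Cramér–Wold, it suffices to treat
$$G(\omega)=\sum_{l\le4}c_l\big(\bar h(\omega\circ\mathbf 1_{I_l})-\mathbb E\bar h(\mathbf 1_{I_l})\big),\qquad\sum_l|c_l|\le1,$$
at $\omega=\mathbf 1$, where $\circ$ is the entrywise product. This function satisfies (2).

Form $\mathcal D^u$ by keeping each point with probability $u$ and resampling it otherwise. Let $\iota_i$ indicate that point $i$ is kept, and put $\sigma_i=(\iota_i-u)/(u(1-u))$. Then $\mathbb E\sigma_i=0$ and $\mathbb E|\sigma_i|=2$. For $\varphi$ with bounded first and second derivatives, differentiation in $u$ gives
$$\mathbb E[G\varphi(G)]=\int_0^1\sum_i\mathbb E\big[\sigma_i\,\varphi(G(\mathcal D))\,G(\mathcal D^u)\big]\,du.$$

If point $i$ is deleted from either sample or from both, the law of the pair of samples does not depend on $\iota_i$. The corresponding expectation against $\sigma_i$ vanishes. We may therefore replace both factors by their leave-one-out differences. Taylor's formula gives
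$$\mathbb E[G\varphi(G)]=\int_0^1\mathbb E[\varphi'(G)Q_u]\,du+O(\|\varphi''\|_\infty n^{-1/2}),\qquad Q_u=\sum_i\sigma_iD_iG(\mathcal D)D_iG(\mathcal D^u).$$

For fixed $u\in(0,1)$, apply Lemma B.1 given $\iota$, after rescaling the $\sigma_i$. Let $n\to\infty$ and then $\kappa\to0$. This shows that $\mathbb E|Q_u-\mathbb E[Q_u\mid\iota]|\to0$.

Moreover, $\mathbb E|Q_u|\le2$, and $G(\mathcal D)$ is independent of $\iota$. Taking $\varphi(x)=x$ shows that $\int_0^1\mathbb EQ_u\,du=\operatorname{Var}G$. Dominated convergence now yields
$$\mathbb E[G\varphi(G)]=\operatorname{Var}(G)\,\mathbb E\varphi'(G)+o(1).$$
Take $\varphi(x)=e^{\mathrm itx}$. By the moment bound, the characteristic function $\phi$ of any limit solves $\phi'(t)=-vt\phi(t)$ for some $v\ge0$. The limit is therefore Gaussian. ∎

### Proof of Theorem 5.2

In this proof, $Y=O(r)$ means that every $L^q$ norm of $\|Y\|$ is at most $C_qr$, uniformly over deterministic weights, directions and indices.

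Put $\theta=\sqrt n\,(W,c)$, and define the linear map $U(x)\theta=(Wx,c)$. With $U_i=U(x_i)$, gradient descent reads
$$\theta_{t+1}=\theta_t+\sum_i\omega_iU_i^\top\psi_i(U_i\theta_t),\tag{8}$$
where $\psi_i=-\gamma(g-y_i)\nabla g$.

On bounded sets of $c$, the network $g$ and its derivatives up to order four are bounded. By induction, $c$ stays in a fixed bounded set for $T$ steps. After a smooth cutoff in $c$, we may thus assume that these bounds hold everywhere.

**Lemma B.2.** *Consider (8) with at most $2n$ points, and with $\theta_0=O(\sqrt n)$ independent of the data. Suppose that each $\psi_i$ is determined by $i$ and $y_i$, and that $\psi_i(0)$ is bounded. Suppose also that the derivatives of $\psi_i$ and of $g$ of orders one to three are bounded. Let $f(\omega)=\Phi(\theta_T)$, where $\Phi(\theta)=\sqrt n\int g(U(x)\theta)\,\pi_0(dx)$. Then*
$$\partial_if=O(n^{-1/2}),\qquad\partial_a\partial_if=O(\|a\|/n)\ \text{ if }a_i=0,\qquad\|\nabla^2f\|_{\rm op}=O(n^{-1/4}).$$

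*Proof.* Let $M$ be the operator norm of the stacked maps $U_j$. By Fact A.3, $M=O(1)$. We use two consequences of the assumptions.

- If $b_j=O(r_j)$ for all $j$, then $\sum_jU_j^\top b_j=O(\|r\|)$, by the inequalities of Hölder and Minkowski.
- If $v=O(r)$ is independent of $\xi_j$, then $U_jv=O(r/\sqrt n)$, by sub-Gaussianity.

*Step 1: from norms to coordinates.* Put $\bar a_j=|a_j|+\|a\|/\sqrt n$ and $\epsilon_{ij}=\mathbf 1\{i=j\}+n^{-1/2}$. Let $v(\omega)$ be a random vector that does not depend on $\xi_j$ when $\omega_j=0$. Consider the following bounds, each required for all $a$:

| Norm bound | Coordinate bound |
|---|---|
| (N0) $v=O(\sqrt n)$ | (P0) $U_jv=O(1)$ |
| (N1) $\partial_av=O(\lVert a\rVert)$ | (P1) $U_j\partial_av=O(\bar a_j)$ |
| (N2) $\partial_i\partial_av=O(\bar a_i)$ | (P2) $U_j\partial_i\partial_av=O(\epsilon_{ij}(\bar a_i+\bar a_j))$ |
| (N3) $\partial_j\partial_i\partial_av=O((\bar a_i+\bar a_j)/\sqrt n)$ for $i\ne j$ | |

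For $r=0,1,2$, the bounds (N$r$) and (N$(r+1)$) imply (P$r$). For $r=0$, this follows from
$$U_jv(\omega)=U_jv(\omega^{j\to0})+\int_0^{\omega_j}U_j\partial_jv(\omega^{j\to t})\,dt,$$
because $v(\omega^{j\to0})$ is independent of $\xi_j$.

If $a_j=0$, the same identity applies to $\partial_av$, and to $\partial_i\partial_av$ when $i\neq j$. The remaining component $a_je_j$ of $a$ contributes $O(|a_j|)$ to (P1) by (N1). It contributes $O(|a_j|/\sqrt n)$ to (P2) by (N2). The case $i=j$ of (P2) follows directly from (N2).

*Step 2: the iterates.* We show by induction that $\theta_t$ satisfies (N0)–(N3). This is clear for $t=0$. Bound (N0) propagates by (8) and (P0).

Let $J_t=I+\sum_l\omega_lU_l^\top\psi_l'(U_l\theta_t)U_l$, whose operator norm is at most $C(1+M^2)$. Each derivative of $\theta_{t+1}$ equals $J_t$ times the same derivative of $\theta_t$, plus a term $\sum_lU_l^\top b_l$. By the chain rule and (P0)–(P2),
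$$b_l=\begin{cases}O(|a_l|)&\text{for }\partial_a,\\ O(\epsilon_{il}\bar a_l)&\text{for }\partial_i\partial_a,\\ O\big(\epsilon_{il}\epsilon_{jl}(\bar a_i+\bar a_j+\bar a_l)\big)&\text{for }\partial_j\partial_i\partial_a,\ i\ne j.\end{cases}$$
In the last case, each term is a product of three first derivatives, or of a first and a second derivative, of $(\omega_l,U_l\theta_t)$. Here we also use (P2) with $a=e_j$, which gives $U_l\partial_i\partial_j\theta_t=O(\epsilon_{il}\epsilon_{jl})$.

The Euclidean norms in $l$ of these three bounds are at most constant multiples of $\|a\|$, $\bar a_i$ and $(\bar a_i+\bar a_j)/\sqrt n$. This closes the induction.

*Step 3: the adjoint iterates.* Define $\lambda_T=\sqrt n\,\nabla\Phi(\theta_T)$ and $\lambda_t=J_t^\top\lambda_{t+1}$. Since $\pi_0$ is sub-Gaussian, Hölder's inequality gives $\|\nabla^r\Phi\|_{\rm op}\le Cn^{(1-r)/2}$ for $r=1,2,3$. With Step 2, this shows that $\lambda_T$ satisfies (N0)–(N2).

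Suppose that $\lambda_{t+1}$ satisfies (N0)–(N2), and hence (P0) and (P1). Differentiate the recursion as in Step 2. The additional terms satisfy $b_l=O(\bar a_l)$ for $\partial_a$, and $b_l=O(\epsilon_{il}(\bar a_i+\bar a_l))$ for $\partial_i\partial_a$. The second estimate uses (P2) for $\theta_t$. Thus $\lambda_t$ also satisfies (N0)–(N2).

*Step 4: the derivatives of $f$.* Unrolling the recursion gives
$$\partial_if=n^{-1/2}\sum_{t<T}(U_i\lambda_{t+1})^\top\psi_i(U_i\theta_t).$$
By (P0) and (P1), $\partial_if=O(n^{-1/2})$ and $\partial_a\partial_if=O(\bar a_i/\sqrt n)$. These are the first two claims.

For two directions $a,a'$, unrolling gives
$$\partial_a\partial_{a'}f=\nabla^2\Phi[\partial_a\theta_T,\partial_{a'}\theta_T]+n^{-1/2}\sum_{t<T}\sum_l(U_l\lambda_{t+1})^\top b_{l,t},$$
where, pathwise,
$$\|b_{l,t}\|\le C\big(|a_l|+\|U_l\partial_a\theta_t\|\big)\big(|a_l'|+\|U_l\partial_{a'}\theta_t\|\big).$$

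Let $Z=1+\max_{l,t}(\|U_l\theta_t\|+\|U_l\lambda_t\|)$. All moments of each term in the maximum are bounded, so $Z=O(n^{1/12})$. Pathwise, and for all $a$ simultaneously, $\|\partial_a\theta_t\|\le C(1+M)^{2T}Z\|a\|$. Cauchy–Schwarz in $l$ now gives
$$\|\nabla^2f\|_{\rm op}\le C(1+M)^{4T+2}Z^3n^{-1/2}=O(n^{-1/4}).$$
This proves the lemma. ∎

*Part (a).* Lemma B.2 applies to the network and to the linear model. Since $h=f/\sqrt n$, condition (2) holds with $s=Cn^{-1/2}$. Apply Theorem 5.1.

*Part (b).* For index sets $I,I'$ in a sample of size at most $2n$, put
$$\Psi(I,I')=\langle h(\Gamma,\mathcal D_I),h(\Gamma',\mathcal D_{I'})\rangle_{L^2(\pi_0)}.$$
Stack the two networks into one system of the form (8), multiplying their maps $\psi_i$ by $\mathbf 1_I(i)$ and $\mathbf 1_{I'}(i)$. Apply Lemma B.2 with the product of the two bounded outputs in place of $g$. It shows that deleting an index from both sets changes $\Psi$ by $O(1/n)$. This has two consequences.

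First, Efron–Stein gives $\mathbb E\operatorname{Var}(\Psi\mid\Gamma,\Gamma')\le C/n$. This also holds when the two seeds are equal.

Second, $V_N=\mathbb E\Psi(I,I)-\mathbb E\Psi(I,I')$ for independent seeds and disjoint $I,I'$ of size $N$. Hence $|V_{N+1}-V_N|\le C/n$. For the batch size $N$,
$$|V_N-V_n|\le C\big(\eta+(B+L)/n\big).\tag{9}$$

Each $Z_j$ is a combination of four terms $\Psi$. By the first consequence and (4), the record $\sum_jw_jZ_j$ is within $C\,66^Ln^{-1/2}$ in $L^1$ of its conditional mean given the seeds.

For a fixed seed, full-batch gradient descent is symmetric in the data. The computation leading to (5) therefore shows that this conditional mean is
$$\sum_kv_k(\Gamma,\Gamma')\big(1-p(B-k)\big).$$
The networks are bounded, so $\sum_k|v_k(\Gamma,\Gamma')|\le C$ by Fact A.1. These conditional means are thus bounded by a constant that does not involve the $w_j$. They are i.i.d. across repetitions, and their expectation is within $C\varepsilon$ of $V_N$. Hence
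$$\mathbb E|\hat V-V_N|\le C\big(\varepsilon+R^{-1/2}+66^Ln^{-1/2}\big).$$
Combine this with (9) and $B+L\le66^L$ to obtain the bound for $\hat V$.

Each record averaged in $\hat\tau^2$ is bounded, has mean $\tau^2$, and is a combination of three terms $\Psi$. The same argument gives $\mathbb E|\hat\tau^2-\tau^2|\le C(R^{-1/2}+n^{-1/2})$. ∎
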